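\documentclass[twocolumn]{autart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\blkdiag}{blk-diag}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\oC}{\overline{\mathbb{C}^+}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Strictly partial distributed state estimation for linear state-space systems: existence and unstable modes of LTI estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

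\begin{abstract}
A distributed partial state estimator lets every node of a network track a functional $z=Kx$ of the state of a linear time-invariant (LTI) system. We ask when the nodes can learn $z$ and nothing else: a node that reads its own and its neighbors' estimator states should be able to detect only what is already detectable from the input, its own measurement and $z$. For LTI estimators with undisclosed initial states on a strongly connected graph, we prove a necessary and sufficient rank criterion. We also characterize the sets to which the unstable eigenvalues of such an estimator can be confined. In particular, an internally stable one exists if, and only if, $K$ vanishes on the limit of a finite subspace recursion. Otherwise, every such estimator shares a nondecaying mode with the plant. The criteria are constructive and hold for any finite family of passive listeners, including coalitions of nodes.
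\end{abstract}

\end{frontmatter}

\section{Introduction}

Sensor networks are often installed to monitor one aggregate quantity of a large plant, such as the total load of a power grid or the momentum of a vehicle formation. No single sensor sees enough to reconstruct this quantity, so each node runs a local estimator and passes its state to its neighbors. When the sensors have different owners, it matters both that every node learns the aggregate and what else it learns.

Distributed estimation of the full state of a linear time-invariant (LTI) system is well understood; see Park and Martins~\cite{park} and Wang and Morse~\cite{wangmorse}. Mitra and Sundaram~\cite{mitra} gave sufficient conditions for the distributed estimation of a functional of the state. Jaiswal, Berger and Tomar~\cite{jbt} proved that, on a balanced and strongly connected graph, joint partial detectability is necessary and sufficient for this task.

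Leakage of information has been studied mainly for averaging. Mo and Murray~\cite{mo} protected initial values by vanishing noise. Gupta et al.~\cite{gupta} exchanged random masks over private links, so that a coalition learns only the sums over the components that remain when it is removed. Altafini~\cite{altafini} used vanishing output masks and showed that the masked systems in his framework cannot be private and have equilibria. For time-varying signals, Kia et al.~\cite{kia} analyzed the privacy of a dynamic consensus algorithm, and Zhang et al.~\cite{zhang} used state decomposition. Recently, Maithripala et al.~\cite{maith1,maith2} masked the reference signals so that they cannot be identified individually. Wang et al.~\cite{wangshi} expressed the privacy of a given linear system as unobservability. In cryptography, Franklin and Yung~\cite{franklin} treated private communication by local broadcast, and Bl\"aser et al.~\cite{blaeser} and Beimel~\cite{beimel} studied which functions finite protocols can compute privately on an incomplete network.

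The estimator of~\cite{jbt} is partial only in its output: the state of every node converges to the whole jointly detectable part of the plant state. We ask when there is a \emph{strictly partial} estimator, from which each node can detect the prescribed functional and nothing beyond what this functional and its own data reveal. To our knowledge, this question has not been considered. The works on averaging and private computation do not answer it, because the measurements are tied together by the plant, and because an estimator, unlike a finite protocol, runs forever and is usually expected to forget its initial state.

We consider systems of the form
\begin{subequations}\label{plant}
\begin{align}
\dot x(t)&=Ax(t)+Bu(t),\\
y_i(t)&=C_ix(t)+D_iu(t),\qquad i=1,\ldots,l,\\
z(t)&=Kx(t),
\end{align}
\end{subequations}
where $x(t)\in\R^n$ is the state, $u(t)\in\R^m$ is an input known to all nodes, $y_i(t)\in\R^{p_i}$ is measured at node $i$, and $z(t)\in\R^r$ is to be estimated. As in~\cite{jbt}, the estimators have the form
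\begin{subequations}\label{diff}
\begin{align}
\dot w_i&=N_iw_i+H_iu+L_iy_i\notag\\
&\quad+M_i\textstyle\sum_{j=1}^l\gamma_{ij}(w_j-w_i),\\
z_i&=R_iw_i,
\end{align}
\end{subequations}
where $[\gamma_{ij}]$ is the adjacency matrix of the communication graph. The nodes follow~\eqref{diff} and know all coefficient matrices, but they are not told the initial values of the states that they do not read. For strongly connected graphs, our contributions are as follows.
\begin{enumerate}
\item A finite subspace recursion decides whether there is an internally stable strictly partial estimator~\eqref{diff} (Theorem~\ref{thm:stable}). A simpler condition remains necessary for nonlinear, time-varying Lipschitz estimators that forget their initial state exponentially (Corollary~\ref{cor:local}).
\item For every self-conjugate set $\Lambda$ of unstable eigenvalues of $A$, we give a necessary and sufficient condition for the existence of a strictly partial estimator~\eqref{diff} whose unstable eigenvalues lie in $\Lambda$ (Theorem~\ref{thm:main}). Unstable eigenvalues foreign to the plant never help. Without a constraint on the spectrum, the condition is one rank equality (Corollary~\ref{cor:rank}).
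\item We identify the graphs with $l\ge3$ on which joint partial detectability already suffices for every plant. If internal stability is required, there is no such graph (Corollary~\ref{cor:graph}).
\end{enumerate}
Both theorems allow an arbitrary finite family of listeners, each with its own permitted knowledge.

Section~\ref{sec:pre} collects the tools that we need. Internally stable estimators are treated in Section~\ref{sec:stable}, and the general case is built on them in Section~\ref{sec:general}. Section~\ref{sec:num} contains two examples, and Section~\ref{sec:con} concludes the paper.

We write $\C^-$ for the open left half-plane, $\oC$ for its complement, $\sigma(A)$ for the spectrum, and $\sigma^+:=\sigma(A)\cap\oC$. Eigenvalues in $\oC$ are called unstable, and a matrix without them is called stable. For a self-conjugate set $\Omega\subseteq\sigma(A)$, $\cX_\Omega\subseteq\R^n$ is the corresponding spectral subspace, and $\cX^+:=\cX_{\sigma^+}$. The symbols $\otimes$, $\delta_{ik}$, $\be_i$, $\one_{\bU}$ and $\one_l$ denote the Kronecker product, the Kronecker delta, a unit vector, the indicator vector of a set $\bU$ and the vector of ones. The undetectable subspace of a pair $(A,F)$ is
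\[
\cU(F):=\cX^+\cap\textstyle\bigcap_{k=0}^{n-1}\ker FA^k .
\]

\section{Preliminaries}\label{sec:pre}

A pair $(A,F)$ is \emph{partially detectable} with respect to $G$, if $Gx(t)\to0$ for every solution of $\dot x=Ax$ with $Fx=0$. System~\eqref{plant} is \emph{jointly partially detectable}, if this holds for $G=K$ and the matrix $F$ obtained by stacking all $C_i$. We use the following standard facts without further mention.

\begin{prop}[{\cite{wonham}, \cite[Sec.~3]{jbt}}]\label{prop:facts}
Let $\Omega\subseteq\sigma(A)$ be self-conjugate.
\begin{enumerate}
\item Every $A$-invariant subspace is the direct sum of its intersections with $\cX_\Omega$ and $\cX_{\sigma(A)\setminus\Omega}$.
\item For $x_0\in\cX^+$, we have $Fe^{At}x_0\to0$ if, and only if, $x_0\in\cU(F)$.
\item $(A,F)$ is partially detectable with respect to $G$ if, and only if, $G\,\cU(F)=0$.
\item If $\sigma(X)\cap\sigma(Y)=\emptyset$, then $TX-YT=W$ has a unique solution $T$ for every $W$.
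\end{enumerate}
\end{prop}

\begin{prop}[{\cite[Ch.~2]{kokotovic}}]\label{prop:sp}
If the matrices $X_4$ and $X_1-X_2X_4^{-1}X_3$ are stable, then $\left[\begin{smallmatrix}X_1&X_2\\ \kappa X_3&\kappa X_4\end{smallmatrix}\right]$ is stable for all sufficiently large $\kappa$.
\end{prop}

The graph has the nodes $\bN=\{1,\ldots,l\}$ and no loops. We set $\gamma_{ij}=1$ if there is a link $j\to i$, and $\gamma_{ij}=0$ otherwise. Node $i$ reads the states of the nodes in
\[
\bN_i:=\{i\}\cup\{j\mid\gamma_{ij}=1\}.
\]
The following assumption is in force throughout.

\begin{assum}\label{assum}
The graph is strongly connected and $l\ge2$.
\end{assum}

\begin{lem}\label{lem:lap}
If $\mathcal L$ is the Laplacian matrix of the graph, then $-(\mathcal L+\be_k\be_k^\top)$ is stable for every $k\in\bN$.
\end{lem}

\begin{pf}
For $\lambda\in\oC$, the matrix $\lambda I+\mathcal L+\be_k\be_k^\top$ is irreducible and diagonally dominant, strictly so in row $k$. By Taussky's theorem~\cite{varga}, such a matrix is invertible.
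\end{pf}

It is convenient to work with the larger class of networks
\begin{equation}\label{net}
\dot w_i=\sum_{j\in\bN_i}N_{ij}w_j+H_iu+L_iy_i,\qquad z_i=R_iw_i,
\end{equation}
where the $w_i$ may have different dimensions. Lemma~\ref{lem:form} will show that this makes no difference. We write $w$ for the stacked state and $N=[N_{ij}]$, with $N_{ij}=0$ for $j\notin\bN_i$.

\begin{defn}\label{def:est}
Network~\eqref{net} is an \emph{estimator} for~\eqref{plant}, if $z_i(t)-z(t)\to0$ for all $i$ and all solutions of~\eqref{plant} and~\eqref{net}. It is \emph{internally stable}, if $N$ is stable.
\end{defn}

The first part is the asymptotic omniscience of~\cite{jbt}. It does not imply internal stability.

\section{Strictly partial state estimation with internal stability}\label{sec:stable}

We first make precise what a participant may learn.

\begin{defn}\label{def:priv}
A \emph{listener} is a pair $(\bS,F)$, where $\emptyset\ne\bS\subseteq\bN$ and $F$ is a matrix with $n$ columns. An estimator is \emph{private} against $(\bS,F)$, if the following holds for every matrix $G$: whenever $Gx(t)\to0$ for all solutions of~\eqref{plant} and~\eqref{net} with
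\begin{equation}\label{zeroview}
u=0,\qquad Fx=0,\qquad w_j=0\ \ (j\in\bS),
\end{equation}
the pair $(A,F)$ is partially detectable with respect to $G$. It is \emph{strictly partial}, if it is private against $(\bN_i,F_i)$ for all $i\in\bN$, where $F_i:=\left[\begin{smallmatrix}C_i\\K\end{smallmatrix}\right]$.
\end{defn}

Thus the listener is permitted to know $u$ and $Fx$, and reading the states in $\bS$ must not make any further functional detectable. An eavesdropper who may know only $z$ is a listener $(\bS,K)$. A coalition $\bJ\subseteq\bN$ is the listener $(\bN_{\bJ},F_{\bJ})$, where $\bN_{\bJ}=\bigcup_{i\in\bJ}\bN_i$ and $F_{\bJ}$ stacks the $F_i$, $i\in\bJ$.

\begin{lem}\label{lem:priv}
An estimator is private against $(\bS,F)$ if, and only if, for every $x_0\in\cU(F)$ there is a solution with $x(0)=x_0$ that satisfies~\eqref{zeroview}.
\end{lem}

\begin{pf}
The values $x(0)$ of the solutions with~\eqref{zeroview} form an $A$-invariant subspace $\mathcal W\subseteq\ker F$, so $\mathcal W\cap\cX^+\subseteq\cU(F)$. We have $Gx(t)\to0$ for all these solutions if, and only if, $G(\mathcal W\cap\cX^+)=0$. Hence privacy means that $\mathcal W\cap\cX^+=\cU(F)$.
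\end{pf}

\begin{rem}
By Lemma~\ref{lem:priv}, privacy yields a linear map $\Psi$ on $\cU(F)$ such that the initial states $(x_0+\delta,w_0)$ and $(x_0,w_0-\Psi\delta)$ give the listener identical data for all times. If $w_0$ is Gaussian with covariance $s^2I$, the Kullback--Leibler divergence between the listener's complete records for $x_0+\delta$ and for $x_0$ is therefore at most $\|\Psi\delta\|^2/(2s^2)$. Decaying modes of the plant are detectable by everybody and are not protected.
\end{rem}

\begin{lem}\label{lem:form}
For every estimator~\eqref{net} there is an estimator~\eqref{diff} that has the same unstable eigenvalues and is private against every listener against which~\eqref{net} is private.
\end{lem}

\begin{pf}
Let $E_i$ embed $w_i$ as the $i$th block of $w$. Give each node a state $\omega_i$ of the dimension of $w$, and use in~\eqref{diff} the coefficients $E_iH_i$, $E_iL_i$, $R_iE_i^\top$ and
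\begin{align*}
N_i&=E_iN_{ii}E_i^\top-(I-E_iE_i^\top),\\
M_i&=E_i\textstyle\sum_k\gamma_{ik}N_{ik}E_k^\top .
\end{align*}
Each block $E_k^\top\omega_i$ with $k\ne i$ obeys $\dot v=-v$. The blocks $E_i^\top\omega_i$ obey~\eqref{net} with an additional forcing term that is linear in the former blocks. Hence only the eigenvalue $-1$ is added. Definition~\ref{def:est} with $x=0$ and $u=0$ shows that $R_iE_i^\top e^{Nt}$ decays exponentially, so the effect of the forcing on $z_i$ tends to zero. Finally, $\omega_i=E_iw_i$ is a solution whenever $w$ is one, so privacy is inherited by Lemma~\ref{lem:priv}.
\end{pf}

From now on, we fix a finite family of listeners $(\bS_a,F_a)$ and call an estimator \emph{private} if it is private against all of them. Strictly partial estimation corresponds to the family $(\bN_i,F_i)$, $i\in\bN$.

Let $\Omega\subseteq\sigma^+$ be self-conjugate, and let $\cK=(\cK_1,\ldots,\cK_l)$ be subspaces of $\R^n$. In this section the relevant choice is $\Omega=\sigma^+$ and $\cK_i=\ker C_i$. For a family $\cV=(\cV_1,\ldots,\cV_l)$ of $A$-invariant subspaces of $\cX_\Omega$, let $\cH(\cV)$ be the set of all $\xi=(\xi_1,\ldots,\xi_l)\in\cX_\Omega^l$ such that, for all $i\in\bN$ and $t\ge0$,
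\begin{equation}\label{witness}
\exists\,\eta\in\cK_i\ \ \forall\,j\in\bN_i:\quad e^{At}\xi_j-\eta\in\cV_j .
\end{equation}
We call $\eta$ a \emph{witness} at node $i$. The case $j=i$ shows that $\eta\in\cX_\Omega$. If node $j$ stores the plant state only modulo $\cV_j$, then $\cH(\cV)$ consists of the errors that no node can notice by comparing its measurement with the states that it reads. This consistency condition resembles the definition of a section of a cellular sheaf~\cite{hansen}.

The set $\cH(\cV)$ is the largest $(I_l\otimes A)$-invariant subspace on which~\eqref{witness} holds for $t=0$ and all $i$, so it can be computed as an unobservable subspace. It contains $\cV_1\times\cdots\times\cV_l$, with the witness $0$. We call $\cV$ \emph{closed} if $\cH(\cV)$ equals this product. In the spirit of the subspace algorithms of~\cite{wonham}, define
\begin{subequations}\label{rec}
\begin{align}
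\cV_j^0&=\textstyle\sum_{a:\,j\in\bS_a}\big(\cU(F_a)\cap\cX_\Omega\big),\\
\cV_j^{k+1}&=\{\xi_j\mid\xi\in\cH(\cV^k)\}.
\end{align}
\end{subequations}
These subspaces are $A$-invariant and nondecreasing in $k$. After at most $ln$ steps they reach a closed family, the \emph{limit} of~\eqref{rec} for $(\Omega,\cK)$.

\begin{lem}\label{lem:nec}
Let~\eqref{net} be a private estimator such that $\sigma(N)\cap\Omega=\emptyset$ and $L_iC_i\cK_i=0$ for all $i$. Then the limit $\cV$ of~\eqref{rec} for $(\Omega,\cK)$ satisfies, for all $i$,
\[
K\cV_i=0\quad\text{and}\quad L_iC_i\textstyle\bigcap_{j\in\bN_i}\cV_j=0 .
\]
\end{lem}

\begin{pf}
By Proposition~\ref{prop:facts}, there are unique linear maps $T_i$ on $\cX_\Omega$ with
\begin{equation}\label{syl}
T_iA=\textstyle\sum_{j\in\bN_i}N_{ij}T_j+L_iC_i\quad\text{on }\cX_\Omega .
\end{equation}
Let $T$ stack the $T_i$. For $u=0$ and $x(0)=x_0\in\cX_\Omega$, the solutions of~\eqref{net} are $w(t)=Te^{At}x_0+e^{Nt}d$ with arbitrary $d$. The choice $d=0$ gives $(R_iT_i-K)e^{At}x_0\to0$, and hence $R_iT_i=K$ on $\cX_\Omega$.

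We show by induction that $T_j\cV_j^k=0$ for all $j$. Let $x_0\in\cU(F_a)\cap\cX_\Omega$ and $j\in\bS_a$. By Lemma~\ref{lem:priv}, there is $d$ with $T_je^{At}x_0+(e^{Nt}d)_j=0$ for all $t$. The two terms are exponential polynomials without a common exponent, so both vanish. Thus $T_j\cV_j^0=0$.

Assume that $T_j\cV_j^k=0$ for all $j$, and define $\Theta\xi:=(T_j\xi_j)_{j\in\bN}$ on $\cH(\cV^k)$. If $\eta$ is a witness for $\xi$ at node $i$ and time $0$, then $L_iC_i\eta=0$ and $A(\xi_i-\eta)\in\cV_i^k$. Therefore~\eqref{syl} gives
\[
T_iA\xi_i=T_iA\eta=\sum_{j\in\bN_i}N_{ij}T_j\eta=\sum_{j\in\bN_i}N_{ij}T_j\xi_j .
\]
This means that $\Theta(I_l\otimes A)=N\Theta$ on $\cH(\cV^k)$. The spectrum of $I_l\otimes A$ on this subspace lies in $\Omega$, so $\Theta=0$, that is, $T_j\cV_j^{k+1}=0$.

Consequently, $T_j\cV_j=0$ for all $j$. The two claims now follow from $K=R_iT_i$ and from~\eqref{syl}.
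\end{pf}

The next lemma shows that the recursion finds every obstruction.

\begin{lem}\label{lem:real}
Let $\cV$ be closed for $\Omega=\sigma^+$ and $\cK_i=\ker C_i$, and let $K\cV_j=0$ for all $j$. Then there is an internally stable estimator~\eqref{net} with the following property: for every $x_0$ there is a solution with $u=0$ and $x(0)=x_0$ in which $w_j=0$ for all $j$ with $x_0\in\cV_j$.
\end{lem}

\begin{pf}
\textbf{Step 1:} Choose $W_j$ of full row rank with $\ker W_j=\cV_j$. Then $W_jA=A_jW_j$ and $K=\bar R_jW_j$ for some $A_j$ and $\bar R_j$. For each $i$, choose a block row $[(G_{ij})_{j\in\bN_i},\,Y_i]$ whose kernel is the image of the map
\[
\eta\mapsto\big((W_j\eta)_{j\in\bN_i},\,C_i\eta\big).
\]
Then $\sum_{j\in\bN_i}G_{ij}W_j+Y_iC_i=0$. Moreover, $\sum_{j\in\bN_i}G_{ij}e_j=0$ holds if, and only if, there is $\eta\in\ker C_i$ with $e_j=W_j\eta$ for all $j\in\bN_i$. Set $G=[G_{ij}]$, with zero blocks for $j\notin\bN_i$, and $\bar A=\blkdiag(A_1,\ldots,A_l)$.

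We claim that $(\bar A,G)$ is detectable. Let $e$ lie in its undetectable subspace. The unstable spectral subspace of $A_j$ is $W_j\cX^+$, so $e_j=W_j\xi_j$ with $\xi_j\in\cX^+$. Since $e^{A_jt}e_j=W_je^{At}\xi_j$, the identity $Ge^{\bar At}e=0$ is exactly~\eqref{witness}. Hence $\xi\in\cH(\cV)$, and closedness gives $e=0$. We may therefore choose $J$, with block rows $J_i$, such that $\bar A-JG$ is stable.

\textbf{Step 2:} Node $i$ forms a residual $\rho_i$, and the residuals are spread by fast consensus filters, a device known from~\cite{olfati}. Let $w_i=(v_i,\zeta_i)$, $\zeta_i=(\zeta_i^1,\ldots,\zeta_i^l)$, and
\begin{subequations}\label{design}
\begin{align}
\rho_i&=\textstyle\sum_{j\in\bN_i}G_{ij}v_j+Y_i(y_i-D_iu),\\
\dot v_i&=A_iv_i+W_iBu-J_i\zeta_i,\qquad z_i=\bar R_iv_i,\\
\dot\zeta_i^k&=\kappa\delta_{ik}(\rho_i-\zeta_i^i)+\kappa\textstyle\sum_j\gamma_{ij}(\zeta_j^k-\zeta_i^k).\label{fast}
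\end{align}
\end{subequations}
This network has the form~\eqref{net}. With $e_i=v_i-W_ix$, we obtain $\rho=Ge$ and $\dot e_i=A_ie_i-J_i\zeta_i$. Hence $(e,\zeta)$ obeys an autonomous system whose matrix is, up to the order of the coordinates, the matrix $N$ of~\eqref{design}.

For frozen $e$, subsystem~\eqref{fast} is stable by Lemma~\ref{lem:lap}, and its equilibrium is $\zeta_i=Ge$ for all $i$. The reduced matrix in Proposition~\ref{prop:sp} is thus $\bar A-JG$. So $N$ is stable for large $\kappa$, and $z_i-z=\bar R_ie_i\to0$. The solution $v_j=W_jx$, $\zeta=0$ has the stated property, because each $\cV_j$ is $A$-invariant.
\end{pf}

\begin{thm}\label{thm:stable}
Let Assumption~\ref{assum} hold, and let $\cV$ be the limit of~\eqref{rec} for $\Omega=\sigma^+$ and $\cK_i=\ker C_i$. There is an internally stable private estimator~\eqref{diff} for~\eqref{plant} if, and only if, $K\cV_j=0$ for all $j\in\bN$.
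\end{thm}

\begin{pf}
$(\Rightarrow)$: Apply Lemma~\ref{lem:nec}.

$(\Leftarrow)$: The family $\cV$ is closed, and $\cU(F_a)\subseteq\cV_j$ for $j\in\bS_a$. By Lemma~\ref{lem:priv}, the estimator of Lemma~\ref{lem:real} is private. Lemma~\ref{lem:form} brings it into the form~\eqref{diff}.
\end{pf}

Without listeners, the limit is $\cV_j=\bigcap_i\cU(C_i)$, and the criterion is the joint partial detectability of~\cite{jbt}. The criterion is also explicit if each node inspects only its own state. In this case it cannot be circumvented by nonlinear or time-varying designs that forget their initial state.

\begin{cor}\label{cor:local}
Let $C_{\bN_i}$ stack the $C_j$, $j\in\bN_i$. If
\begin{equation}\label{local}
\textstyle\bigcap_{i\in\bN}\big(\cU(K)+\cU(C_{\bN_i})\big)=\cU(K),
\end{equation}
then there is an internally stable estimator~\eqref{diff} that is private against all $(\{i\},F_i)$. Conversely, let $u=0$ and
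\[
\dot w_i=f_i\big(t,(w_j)_{j\in\bN_i},y_i\big),\qquad z_i=h_i(t,w_i),
\]
where $f_i$ and $h_i$ are continuous and globally Lipschitz in $w$, uniformly in the other arguments. Then~\eqref{local} holds, provided that
\begin{enumerate}
\item[(a)] $z_i-z\to0$ for all $i$ and all solutions;
\item[(b)] there are $c,\mu>0$ such that any two solutions on $[s,\infty)$, $s\ge0$, driven by the same plant trajectory satisfy $\|w(t)-w'(t)\|\le ce^{-\mu(t-s)}\|w(s)-w'(s)\|$;
\item[(c)] for every $j$, any two initial plant states that differ by an element of $\cU(F_j)$ admit solutions with the same $w_j$.
\end{enumerate}
\end{cor}

\begin{pf}
For the listeners $(\{i\},F_i)$ we have $\cV_j^0=\cU(C_j)\cap\cU(K)$. Let $\xi\in\cH(\cV^0)$. The case $j=i$ of~\eqref{witness} gives $\xi_i\in\cU(C_i)$ for all $i$. A witness $\eta_i$ at node $i$ and time $0$ therefore lies in $\cU(C_j)$ for all $j\in\bN_i$, that is, in $\cU(C_{\bN_i})$. By connectivity, all $\xi_j$ and $\eta_i$ are congruent modulo $\cU(K)$. Hence~\eqref{local} gives $\xi_j\in\cU(K)$. So $\cV^0$ is closed, and Theorem~\ref{thm:stable} applies.

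For the converse, let $x_0$ lie in the left-hand side of~\eqref{local}, and choose $\eta_i\in\cU(C_{\bN_i})$ with $\eta_i-x_0\in\cU(K)$. Let $w^{(i)}$ be a solution driven by $x(t)=e^{At}\eta_i$, and let $w^{(0)}$ be one driven by $x=0$. For $j\in\bN_i$ we have $\eta_i-\eta_j\in\cU(F_j)$, so $w_j^{(i)}-w_j^{(j)}\to0$ by (b) and (c). Since $C_ie^{At}\eta_i=0$, the functions $\bar w_i:=w_i^{(i)}$ satisfy
\[
\dot{\bar w}_i=f_i\big(t,(\bar w_j)_{j\in\bN_i},0\big)+d_i(t),\qquad d_i(t)\to0 .
\]
Set $\Delta=\|\bar w-w^{(0)}\|$ and choose $\tau>0$ with $ce^{-\mu\tau}\le\frac12$. We compare $\bar w$ and $w^{(0)}$ with the solution for $x=0$ that starts from $\bar w(s)$ at time $s$. Gronwall's lemma and (b) give
\[
\Delta(s+\tau)\le\tfrac12\Delta(s)+c'\sup\nolimits_{t\ge s}\|d(t)\|
\]
with $c'$ independent of $s$. Thus $\Delta(t)\to0$. By (a) and the Lipschitz property of $h_1$, we get $Ke^{At}\eta_1\to0$. Hence $\eta_1$, and so $x_0$, lies in $\cU(K)$.
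\end{pf}

Every internally stable strictly partial estimator satisfies (a)--(c). Condition~\eqref{local} says that $z$ is a sum of functionals, each of which is detectable both from $z$ and from the measurements of one neighborhood.

\section{Strictly partial state estimation with unstable modes}\label{sec:general}

We now allow unstable modes in the estimator. They are invisible in the estimates, but they can conceal measurements.

\begin{defn}\label{def:cell}
Let $\bS\subseteq\bN$. Delete all links $j\to i$ with $j\in\bS$, and disregard the directions of the remaining links. The connected components of the resulting graph on $\bN$ are the \emph{cells} of $\bS$. Node $i$ is \emph{exposed} to $\bS$, if $\bN_i\subseteq\bS$.
\end{defn}

\begin{lem}\label{lem:flow}
Let $\bS\subseteq\bN$. Every exposed node forms a cell by itself. One can choose a representative in each cell such that the representative $c(k)$ of the cell of $k$ belongs to $\bS$ only if $k$ is exposed. Moreover, there are numbers $\phi_{ij}^k$, which vanish unless $\gamma_{ij}=1$ and $j\notin\bS$, with
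\begin{equation}\label{flow}
\textstyle\sum_j(\phi_{ij}^k-\phi_{ji}^k)=\delta_{i,c(k)}-\delta_{ik},\qquad i,k\in\bN .
\end{equation}
\end{lem}

\begin{pf}
All links into and out of an exposed node are deleted. A cell with at least two nodes contains the sender of a remaining link, which is not in $\bS$. If $\{i\}$ is a cell, then $\bN_i\setminus\{i\}\subseteq\bS$, so $i$ is exposed or $i\notin\bS$. This gives the representatives. For~\eqref{flow}, take a simple path from $k$ to $c(k)$ along remaining links. Set $\phi_{ij}^k=1$ if it traverses the link $j\to i$ forwards, $\phi_{ij}^k=-1$ if it does so backwards, and $\phi_{ij}^k=0$ otherwise.
\end{pf}

Let $\Lambda\subseteq\sigma^+$ be self-conjugate, and set
\begin{equation}\label{Ki}
\Omega=\sigma^+\setminus\Lambda,\qquad
\cK_i=\ker C_i+\sum_{a:\,\bN_i\subseteq\bS_a}\cU(F_a).
\end{equation}
Let $\cV$ be the limit of~\eqref{rec} for $(\Omega,\cK)$, and choose matrices $\hat C_i$ with
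\begin{equation}\label{Chat}
\ker\hat C_i=\cK_i+\textstyle\bigcap_{j\in\bN_i}\cV_j .
\end{equation}
Since $\ker C_i\subseteq\ker\hat C_i$, we have $\hat C_i=Q_iC_i$ for some $Q_i$. As we shall see, $\hat C_ix$ is the part of its measurement that node $i$ is able to use. Finally, let $Z$ be a matrix with
\begin{equation}\label{Z}
\im Z=\sum_{i\in\bN}\be_i\otimes\cU(\hat C_i)+\sum_{a,\bU}\one_{\bU}\otimes\cU(F_a),
\end{equation}
where $\bU$ runs through the cells of $\bS_a$. Consider the condition
\begin{equation}\label{rankcond}
\rank\begin{bmatrix}\one_l\otimes I_n&Z\\K&0\end{bmatrix}
=\rank\begin{bmatrix}\one_l\otimes I_n&Z\end{bmatrix}.
\end{equation}
In terms of kernels, it says that $\one_l\otimes x_0\in\im Z$ implies $Kx_0=0$. In terms of row spaces, it says that there are $K_1,\ldots,K_l\in\R^{r\times n}$ such that
\begin{subequations}\label{split}
\begin{align}
&\textstyle\sum_{i\in\bN}K_i=K,\qquad K_i\,\cU(\hat C_i)=0,\label{splita}\\
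&\big(\textstyle\sum_{i\in\bU}K_i\big)\,\cU(F_a)=0\label{splitb}
\end{align}
\end{subequations}
for all $i$, all $a$ and all cells $\bU$ of $\bS_a$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{assum} hold, let $\Lambda\subseteq\sigma^+$ be self-conjugate, and let $\cV$ and $Z$ be as above. The following statements are equivalent:
\begin{enumerate}
\item There is a private estimator~\eqref{diff} for~\eqref{plant} with $\sigma(N)\subseteq\C^-\cup\Lambda$.
\item There is a private estimator~\eqref{net} for~\eqref{plant} with $\sigma(N)\cap\sigma^+\subseteq\Lambda$.
\item $K\cV_j=0$ for all $j\in\bN$, and~\eqref{rankcond} holds.
\end{enumerate}
\end{thm}

\begin{pf}
$(1)\Rightarrow(2)$ is clear.

$(2)\Rightarrow(3)$: Let $\bN_i\subseteq\bS_a$ and $x_0\in\cU(F_a)$. For the solution provided by Lemma~\ref{lem:priv}, the $i$th equation in~\eqref{net} reads $0=L_iC_ie^{At}x_0$. Hence $L_iC_i\cK_i=0$. Now Lemma~\ref{lem:nec} gives $K\cV_j=0$ for all $j$ and
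\begin{equation}\label{unused}
L_iC_i\ker\hat C_i=0,\qquad i\in\bN .
\end{equation}

To prove~\eqref{rankcond}, we feed the estimator with measurements that need not come from one plant trajectory. Let $\mathcal B$ be the subspace of all $\xi\in\R^{ln}$ for which~\eqref{net}, with $u=0$ and $y_i(t)=C_ie^{At}\xi_i$, has a solution with $z_1(t)\to0$. By~\eqref{unused}, the solution $w=0$ shows that $\be_i\otimes\cU(\hat C_i)\subseteq\mathcal B$.

Next, let $x_0\in\cU(F_a)$, let $\bU$ be a cell of $\bS_a$, and let $w$ be the solution from Lemma~\ref{lem:priv}. Since $z_j=0$ for $j\in\bS_a$, we have $z\to0$ and hence $z_1\to0$. We use a linear version of the cut-and-paste argument of private computation~\cite{kushilevitz}. Set $w_i'=w_i$ for $i\in\bU$ and $w_i'=0$ otherwise. If a link $j\to i$ has exactly one end in $\bU$, then $j\in\bS_a$, and so $w_j=w_j'=0$. Therefore $w'$ solves~\eqref{net} for $\xi=\one_{\bU}\otimes x_0$. Its output at node $1$ is $z_1$ or $0$, so $\one_{\bU}\otimes x_0\in\mathcal B$.

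We conclude that $\im Z\subseteq\mathcal B$. If $\one_l\otimes x_0\in\im Z$, then $x_0\in\cX^+$, and the corresponding measurements do come from the plant. Definition~\ref{def:est} gives $Ke^{At}x_0\to0$, so $Kx_0=0$. This is~\eqref{rankcond}.

$(3)\Rightarrow(1)$: Choose $K_i$ with~\eqref{split}. We enlarge the plant by generators of masks and apply Lemma~\ref{lem:real} to the enlarged plant.

\textbf{Step 1:} For every link $j\to i$ and every $k\in\bN$, node $j$ keeps a state $\theta_{ij}^k\in\cX_\Lambda$ with
\begin{equation}\label{mask}
\dot\theta_{ij}^k=A\theta_{ij}^k .
\end{equation}
We set $\theta_{ij}^k=0$ if $\gamma_{ij}=0$. These are link masks as in~\cite{gupta}, endowed with part of the plant dynamics. Let $\tilde A$ be the system matrix of~\eqref{plant} and~\eqref{mask}, with state $\chi=(x,\theta)$. Define the linear maps
\begin{subequations}\label{shares}
\begin{align}
s_i^k(\chi)&=\delta_{ik}x+\textstyle\sum_j(\theta_{ij}^k-\theta_{ji}^k),\\
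m_i(\chi)&=\big(\hat C_ks_i^k(\chi)\big)_{k\in\bN},\\
b_i(\chi)&=\textstyle\sum_kK_ks_i^k(\chi).
\end{align}
\end{subequations}
Then $s_i^k(\tilde A\chi)=As_i^k(\chi)$ and $\sum_is_i^k(\chi)=x$, so $\sum_ib_i(\chi)=Kx$. Node $i$ can evaluate $m_i(\chi)$ from $\hat C_ix=Q_i(y_i-D_iu)$ and the masks kept in $\bN_i$. We regard $m_i$ as its measurement of the enlarged plant.

We identify $x$ with $(x,0)$. The unstable spectral subspace of $\tilde A$ is then $\cX_\Omega\oplus\cZ$, where $\cZ=\{(x,\theta)\mid x\in\cX_\Lambda\}$ is the spectral subspace for $\Lambda$. Let $\cP_j$ be the largest $\tilde A$-invariant subspace of $\cZ$ on which $m_j,b_1,\ldots,b_l$ vanish, and set
\begin{equation}\label{Vtilde}
\tilde\cV_j=\cV_j\oplus\cP_j .
\end{equation}
The functional $Kx=\sum_ib_i(\chi)$ vanishes on $\cV_j$ by assumption and on $\cP_j$ by construction.

\textbf{Step 2:} We show that $\tilde\cV$ is closed for the enlarged plant, with witnesses in $\ker m_i$. Let $\xi\in\cH(\tilde\cV)$ and write $\xi_j(t)=e^{\tilde At}\xi_j$. As $\cH(\tilde\cV)$ is invariant, it suffices to treat the cases $\xi\in\cX_\Omega^l$ and $\xi\in\cZ^l$. Decompose a witness at node $i$ and time $t$ as $\eta=\eta'+\eta''$ with $\eta'\in\cX_\Omega$ and $\eta''\in\cZ$. Since $m_i(\eta)=0$, we have
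\begin{equation}\label{either}
\hat C_i\eta'=0\iff m_i(\eta'')=0 .
\end{equation}

Let $\xi\in\cX_\Omega^l$. Then $\eta''\in\cP_i$, and $\xi_j(t)-\eta'\in\cV_j$ for $j\in\bN_i$. By~\eqref{either}, $\eta'\in\ker\hat C_i$. By~\eqref{Chat}, $\eta'$ differs from an element of $\cK_i$ by an element of $\bigcap_{j\in\bN_i}\cV_j$. That element of $\cK_i$ is a witness for the original plant and the family $\cV$. Since $i$ and $t$ are arbitrary and $\cV$ is closed for $(\Omega,\cK)$, we get $\xi_j\in\cV_j$ for all $j$.

Let $\xi\in\cZ^l$. Then $\eta'\in\bigcap_{j\in\bN_i}\cV_j\subseteq\ker\hat C_i$, and $\xi_j(t)-\eta''\in\cP_j$ for $j\in\bN_i$. By~\eqref{either}, $m_i(\eta'')=0$. Hence, for all $t\ge0$, $i,k\in\bN$ and $j\in\bN_i$,
\[
m_i(\xi_i(t))=0,\qquad b_k(\xi_j(t))=b_k(\xi_i(t)).
\]
The first identity gives $s_i^k(\xi_i(t))\in\cU(\hat C_k)$ for all $k$, so $b_i(\xi_i(t))=0$ by~\eqref{splita}. The second identity and connectivity give $b_k(\xi_j(t))=b_k(\xi_k(t))=0$ for all $j$ and $k$. Therefore $\xi_j\in\cP_j$ for all $j$.

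\textbf{Step 3:} Lemma~\ref{lem:real} now provides an internally stable estimator of $Kx$ for the enlarged plant, with states $\omega_j$. Let $w_j$ consist of $\omega_j$ and the masks $\theta_{ij}^k$ kept at node $j$. This is an estimator~\eqref{net} for~\eqref{plant}. Its matrix $N$ is block triangular, so $\sigma(N)\subseteq\C^-\cup\Lambda$.

It remains to prove privacy. Let $x_0\in\cU(F_a)$. By Lemmas~\ref{lem:priv} and~\ref{lem:real}, it suffices to find $\theta$ such that, for all $j\in\bS_a$, the masks kept at $j$ are zero and $(x_0,\theta)\in\tilde\cV_j$. By linearity we may assume that $x_0\in\cX_\Omega$ or $x_0\in\cX_\Lambda$.

If $x_0\in\cX_\Omega$, then $x_0\in\cV_j^0\subseteq\cV_j$ for $j\in\bS_a$, and $\theta=0$ is suitable.

If $x_0\in\cX_\Lambda$, apply Lemma~\ref{lem:flow} to $\bS_a$ and set $\theta_{ij}^k=\phi_{ij}^kx_0$. The masks kept in $\bS_a$ are zero. By~\eqref{flow}, the trajectory of the enlarged plant with $u=0$ satisfies
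\[
s_i^k=\delta_{i,c(k)}\,x(t),\qquad x(t)\in\cU(F_a).
\]
Hence each $b_i$ is zero or equals $\sum_{k\in\bU}K_kx(t)$ for a cell $\bU$, which is zero by~\eqref{splitb}. For $j\in\bS_a$, the equality $c(k)=j$ can hold only if $k=j$ is exposed, and then $x(t)\in\cK_j\subseteq\ker\hat C_j$. So $m_j=0$ along the trajectory, and $(x_0,\theta)\in\cP_j$.

An application of Lemma~\ref{lem:form} completes the proof.
\end{pf}

For $\Lambda=\sigma^+$, statement (2) imposes no constraint on $N$, and $\cV_j=0$. This answers the question posed in the introduction.

\begin{cor}\label{cor:rank}
Let $\ker\hat C_i=\cK_i$, with $\cK_i$ as in~\eqref{Ki}, and let $Z$ satisfy~\eqref{Z}. There is a private estimator~\eqref{diff} for~\eqref{plant} if, and only if, \eqref{rankcond} holds.
\end{cor}

The next result shows that the most demanding plant, as far as the graph is concerned, is the sum of $l$ constants,
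\begin{equation}\label{sum}
A=0\in\R^{l\times l},\qquad C_i=\be_i^\top,\qquad K=\one_l^\top .
\end{equation}
For sums and for message transmission, connectivity conditions of this kind are known~\cite{gupta,franklin}. What is new is their sufficiency for all plants, and the last assertion.

\begin{cor}\label{cor:graph}
Let $1\le g\le l-2$. The following statements are equivalent:
\begin{enumerate}
\item Every jointly partially detectable system~\eqref{plant} has an estimator~\eqref{diff} that is private against all coalitions $\bJ$ with $1\le|\bJ|\le g$.
\item For every such $\bJ$, the set $\bN\setminus\bJ$ is a cell of $\bN_{\bJ}$.
\end{enumerate}
On no graph with $l\ge3$ does~\eqref{sum} have an internally stable strictly partial estimator~\eqref{diff}.
\end{cor}

\begin{pf}
The members of $\bJ$ are exposed to $\bN_{\bJ}$, so each of them forms a cell.

$(1)\Rightarrow(2)$: For~\eqref{sum}, condition~\eqref{splita} forces $K_i=\be_i^\top$. If $j,k\notin\bJ$ lay in different cells, then $\be_j-\be_k\in\cU(F_{\bJ})$ would violate~\eqref{splitb}.

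$(2)\Rightarrow(1)$: The cell $\bN\setminus\bJ$ has at least two nodes, so only the members of $\bJ$ are exposed. Hence $\cK_i=\ker C_i$, and we may take $\hat C_i=C_i$. Joint partial detectability means that $K$ vanishes on $\bigcap_i\cU(C_i)$, so there are $K_i$ with~\eqref{splita}. Now $K$ and all $K_i$, $i\in\bJ$, vanish on $\cU(F_{\bJ})$. So does $\sum_{i\notin\bJ}K_i=K-\sum_{i\in\bJ}K_i$, which proves~\eqref{splitb}.

For the last assertion, note that each node $j$ is read by itself and by some $i\ne j$. As $l\ge3$, $\cU(F_i)$ and $\cU(F_j)$ are distinct hyperplanes of $\ker K$, so $\cV_j^0=\ker K$. Then $(\be_1,\ldots,\be_1)\in\cH(\cV^0)$, since any $\be_k$ with $k\ne i$ is a witness at node $i$. Hence $K\cV_j^1\ne0$, and Theorem~\ref{thm:stable} applies.
\end{pf}

For $g=1$, statement (2) holds for directed cycles and for undirected $2$-connected graphs without triangles. It fails for complete graphs. The design is summarized as follows.

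\begin{alg}\label{alg}
Construction of a private estimator~\eqref{diff} whose unstable eigenvalues lie in $\Lambda$, under Assumption~\ref{assum}.
\begin{enumerate}
\item Compute the subspaces $\cU(F_a)$, the cells of each $\bS_a$, and $(\Omega,\cK)$ from~\eqref{Ki}.
\item Compute the limit $\cV$ of~\eqref{rec}. If $K\cV_j\ne0$ for some $j$, no such estimator exists.
\item Compute $\hat C_i$ from~\eqref{Chat} and solve the linear equations~\eqref{split}. If they have no solution, no such estimator exists.
\item Form the enlarged plant from~\eqref{mask} and~\eqref{shares}, and the family~\eqref{Vtilde}.
\item Compute $W_j$, $G$, $Y_i$ and $J$ for the enlarged plant as in the proof of Lemma~\ref{lem:real}, and increase $\kappa$ until~\eqref{design} is internally stable.
\item Append the masks to the local states and apply Lemma~\ref{lem:form}.
\end{enumerate}
\end{alg}

\begin{rem}
The unstable part~\eqref{mask} of this estimator is autonomous, so it is not excited by the input or the measurements. We have made no attempt to minimize the order.
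\end{rem}

\section{Numerical Illustration}\label{sec:num}

Both examples concern strictly partial estimation on the directed cycle $1\to2\to3\to1$, with node indices taken modulo $3$. All computations are exact.

\begin{exmp}
Three vehicles obey $\ddot q_i=u_i$. Node $i$ measures $y_i=q_i$, and $z=\dot q_1+\dot q_2+\dot q_3$. The stacked output makes the plant observable, so the estimator of~\cite{jbt} has six states per node and reveals all positions and velocities to every node.

The following estimator also has six states per node when written in the form~\eqref{net}:
\begin{align*}
\ddot\theta_i&=0,& m_i&=y_i+\theta_{i-1}-\theta_i,\\
\dot\alpha_i&=\beta_i+2(m_i-\alpha_i),&\dot\beta_i&=u_i+m_i-\alpha_i,\\
\dot\mu_i&=u_{i-1}+\beta_{i-1}-\mu_i,&\dot\nu_i&=u_{i-2}+\mu_{i-1}-\nu_i,
\end{align*}
with $z_i=\beta_i+\mu_i+\nu_i$. Since $\ddot m_i=u_i$, the errors $\alpha_i-m_i$, $\beta_i-\dot m_i$, $\mu_i-\dot m_{i-1}$ and $\nu_i-\dot m_{i-2}$ obey an autonomous system with the single eigenvalue $-1$. As $\sum_i\dot m_i=z$, we get $z_i-z\to0$.

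Node $1$ reads $w_1$ and $w_3$. The motions in $\cU(F_1)$ are those with $q_1=0$ and constant $q_2+q_3$. For such a motion, set $\theta_2=-q_3$, $\alpha_2=q_2+q_3$, and all other estimator variables to zero. This is a solution with $w_1=w_3=0$. By Lemma~\ref{lem:priv} and symmetry, the estimator is strictly partial. Not even the sum of the positions is detectable at any node.

The eigenvalue $0$ cannot be avoided. For $\Omega=\{0\}$ we have $\cV_j^0=\cU(F_j)+\cU(F_{j+1})=\ker K$. Since $\ker C_i+\ker K=\R^6$, it follows that $\cV_j^1=\R^6$, and the criterion of Theorem~\ref{thm:stable} fails.

If the three reverse links are added, every node is exposed to every listener. Then $\cK_i=\R^6$ and $\hat C_i=0$, so by Corollary~\ref{cor:rank} there is no strictly partial estimator at all.
\end{exmp}

\begin{exmp}
Let $A=\operatorname{diag}(0,1,\ldots,d)$, with coordinates numbered $0,\ldots,d$. Let $K=\be_0^\top$ and $C_2=C_3=0$, and let $C_1$ be arbitrary. We claim that $\Lambda$ satisfies the conditions of Theorem~\ref{thm:main} if, and only if, the row space of $C_1$ contains a vector $c$ with $c_0=1$ that is supported in $\{0\}\cup\Lambda$.

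Here $\cK_1=\ker C_1$ and $\cV_j^0=\mathcal W:=\cX_\Omega\cap\ker K$ for all $j$. Thus $K\cV_j=0$ means that $\cV_j=\mathcal W$. If this holds for all $j$, the row space of $\hat C_1$ consists of the vectors in the row space of $C_1$ that are supported in $\{0\}\cup\Lambda$. Equations~\eqref{split} force $K_2=K_3=0$ and $K_1=K$, and they are then satisfied if, and only if, $\hat C_1\be_0\ne0$, that is, if $c$ exists.

It remains to see that the existence of $c$ implies $\cV_j=\mathcal W$. For $\xi\in\cH(\cV^0)$, a witness $\eta\in\ker C_1\cap\cX_\Omega$ at node $1$ satisfies $K\eta=c\eta=0$. So $\eta\in\mathcal W$, and all $\xi_j$ are congruent to a witness at time $0$ modulo $\mathcal W$. Hence $\cV^0$ is closed, and the claim follows.

For instance, let $d=2$ and
\[
C_1=\begin{bmatrix}1&1&0\\1&0&1\end{bmatrix}.
\]
Every strictly partial estimator has the eigenvalue $1$ or the eigenvalue $2$, and either one suffices. So there need not be a least admissible set $\Lambda$, and the necessary modes need not occur in $z$. For general $d$, the vectors $(c_1,\ldots,c_d)$ with $c_0=1$ can range over the solutions of any solvable rational linear system. Minimizing $|\Lambda|$ then amounts to finding a sparsest solution, which is NP-hard~\cite[Problem~MP5]{garey}, although each single $\Lambda$ is tested by linear algebra.
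\end{exmp}

\section{Conclusion}\label{sec:con}

For LTI estimators with undisclosed initial states on strongly connected graphs, we have determined when all nodes can estimate a functional of the state while each passive listener detects only what it is permitted to know. We have also determined the sets to which the unstable eigenvalues of such an estimator can be confined. Internal stability is a real restriction: it rules out strictly partial estimation of a sum of three or more separately measured constants on every graph, whereas on suitable graphs masks with the dynamics of the plant serve every jointly partially detectable system. Two questions remain open here: the least total multiplicity of the unstable modes, and whether a nonlinear estimator can succeed when the rank criterion of Corollary~\ref{cor:rank} fails.

\begin{thebibliography}{99}

\bibitem{altafini}
C.~Altafini. A system-theoretic framework for privacy preservation in continuous-time multiagent dynamics. \emph{Automatica}, 122:109253, 2020.

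\bibitem{beimel}
A.~Beimel. On private computation in incomplete networks. \emph{Distributed Computing}, 19(3):237--252, 2007.

\bibitem{blaeser}
M.~Bl\"aser, A.~Jakoby, M.~Li\'skiewicz, and B.~Manthey. Private computation: $k$-connected versus $1$-connected networks. \emph{Journal of Cryptology}, 19(3):341--357, 2006.

\bibitem{franklin}
M.~Franklin and M.~Yung. Secure hypergraphs: privacy from partial broadcast. \emph{SIAM Journal on Discrete Mathematics}, 18(3):437--450, 2004.

\bibitem{garey}
M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{gupta}
N.~Gupta, J.~Katz, and N.~Chopra. Information-theoretic privacy in distributed average consensus. arXiv:1809.01794.

\bibitem{hansen}
J.~Hansen and R.~Ghrist. Toward a spectral theory of cellular sheaves. \emph{Journal of Applied and Computational Topology}, 3:315--358, 2019.

\bibitem{jbt}
J.~Jaiswal, T.~Berger, and N.~K. Tomar. Distributed partial state estimation for linear state-space systems. arXiv:2604.00680, 2026.

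\bibitem{kia}
S.~S. Kia, J.~Cort\'es, and S.~Mart\'inez. Dynamic average consensus under limited control authority and privacy requirements. \emph{International Journal of Robust and Nonlinear Control}, 25(13):1941--1966, 2015.

\bibitem{kokotovic}
P.~Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly. \emph{Singular Perturbation Methods in Control: Analysis and Design}. SIAM, 1999.

\bibitem{kushilevitz}
E.~Kushilevitz. Privacy and communication complexity. \emph{SIAM Journal on Discrete Mathematics}, 5(2):273--284, 1992.

\bibitem{maith1}
M.~Maithripala and Z.~Lin. Privacy-preserving dynamic average consensus by masking reference signals. arXiv:2602.05803, 2026.

\bibitem{maith2}
M.~Maithripala, C.~Qiu, and Z.~Lin. Dynamic average consensus with privacy guarantees and its application to battery energy storage systems. arXiv:2603.09904, 2026.

\bibitem{mitra}
A.~Mitra and S.~Sundaram. Distributed functional observers for LTI systems. In \emph{Proc. 56th IEEE Conference on Decision and Control}, 2017. arXiv:1705.10891.

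\bibitem{mo}
Y.~Mo and R.~M. Murray. Privacy preserving average consensus. \emph{IEEE Transactions on Automatic Control}, 62(2):753--765, 2017.

\bibitem{olfati}
R.~Olfati-Saber. Distributed Kalman filter with embedded consensus filters. In \emph{Proc. 44th IEEE Conference on Decision and Control}, pages 8179--8184, 2005.

\bibitem{park}
S.~Park and N.~C. Martins. Design of distributed LTI observers for state omniscience. \emph{IEEE Transactions on Automatic Control}, 62(2):561--576, 2017.

\bibitem{varga}
R.~S. Varga. \emph{Ger\v{s}gorin and His Circles}. Springer, 2004.

\bibitem{wangshi}
L.~Wang, I.~R. Manchester, J.~Trumpf, and G.~Shi. Initial-value privacy of linear dynamical systems. arXiv:2008.10193, 2020.

\bibitem{wangmorse}
L.~Wang and A.~S. Morse. A distributed observer for a time-invariant linear system. \emph{IEEE Transactions on Automatic Control}, 63(7):2123--2130, 2018.

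\bibitem{wonham}
W.~M. Wonham. \emph{Linear Multivariable Control: A Geometric Approach}. Springer, 3rd edition, 1985.

\bibitem{zhang}
K.~Zhang, Z.~Li, Y.~Wang, A.~Louati, and J.~Chen. Privacy-preserving dynamic average consensus via state decomposition: case study on multi-robot formation control. \emph{Automatica}, 139:110182, 2022.

\end{thebibliography}

\end{document}
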